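\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TW}{\mathrm{TW}_{\mathrm{GUE}}}

\begin{document}
\title[A replica proof of polymer universality]{A short replica proof of moment matching universality for directed polymers in intermediate disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Agarwal's moment matching theorem for directed polymers in $1+1$ dimensions at inverse temperature $\beta=n^{-\alpha}$. Let $K\ge2$, and take two environments of independent, positive, mean-one weights which, along with their reciprocals, are within $O(\beta)$ of $1$ in $L^{K+1}$. If the variances are equal and the first $K$ moments agree up to $O(\beta^{K+1})$, then the two free energies have the same limiting fluctuations for $2/(3K+11)<\alpha<1/4$. Together with the known limit for the log--Gamma polymer, this recovers Tracy--Widom GUE fluctuations for nondegenerate i.i.d.\ disorder with exponential moments when $2/17<\alpha<1/4$, and when $1/10<\alpha<1/4$ if the third central moment is zero. The proof bounds the overlap of three polymer paths by Jensen's inequality. It needs no estimate on transversal fluctuations and no comparison with random walk bridges.
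\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}

Models in the KPZ universality class are expected to share the Tracy--Widom law as the limit of their point-to-point fluctuations. For solvable last passage models this goes back to \cite{BDJ99,Joh00}. At positive temperature the basic solvable lattice model is the log--Gamma polymer of \cite{Sep12}, for which the limit was obtained at low temperatures in \cite{BCR13} and at all temperatures in \cite{KQ18}.

General weights become accessible in the intermediate disorder regime of \cite{AKQ14}, where a polymer of length $2n$ is given the inverse temperature $\beta=n^{-\alpha}$. For $0<\alpha<1/4$, Krishnan and Quastel \cite{KQ18} proved the Tracy--Widom limit for the log--Gamma polymer. They carried it over by Lindeberg's method to weights that share many moments with that model. Ransford \cite{Ran23} showed that two moments are enough when $1/5<\alpha<1/4$. He observed that the Lindeberg error is governed by the number of vertices common to three independent polymer paths, and conjectured that $K$ moments should give $\alpha>2/(3K+11)$. This range was reached by Agarwal \cite{Aga25}.

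Both \cite{Ran23} and \cite{Aga25} estimate the triple overlap locally. Time is cut into strips a little shorter than $\beta^{-4}$, the partition function of a strip is shown to concentrate by computing its high moments, and the bridges crossing the strip are compared with free random walks. The comparison breaks down for steep bridges. These are excluded in \cite{Aga25} by a multiscale bound on local transversal fluctuations, and the vertices near the two endpoints are treated separately.

The purpose of this note is to replace those steps by one global inequality. By Jensen's inequality, the double and triple overlaps are controlled by an annealed moment and by the gap $\log\E Z_n-\E\log Z_n$, where $Z_n$ is the partition function. The annealed moment involves only free random walks. The gap is itself a Lindeberg error, namely the error made in replacing every weight by $1$, so it is controlled by the double overlap. With a suitable choice of constants these inequalities close. We obtain the same range of $\alpha$ as \cite{Aga25}, and the comparison theorem holds under weaker assumptions on the weights.

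Bounding an overlap and a free energy in terms of each other is the idea of replica coupling, which comes from spin glasses \cite{GT02} and pinning models \cite{Ton08}. It was used with two replicas to bound the limiting polymer free energy from below by Lacoin \cite{Lac10} for Gaussian disorder, and by Watbled \cite{Wat12} for infinitely divisible disorder. Our contribution is to add a third replica with a reward for triple intersections, and to run the argument uniformly over a class of environments, so that it bounds the Lindeberg error.

\subsection{Polymer models}
Let $\Pi_n$ be the set of up-right lattice paths from $(0,0)$ to $(n,n)$. We identify a path with its set of $2n+1$ vertices. Given positive random weights $\omega_v=\omega_v(\beta)$, $v\in\bZ_{\ge0}^2$, the path weight, the partition function and the polymer measure are
\[
\ell(\pi)=\prod_{v\in\pi}\omega_v,\qquad Z_n=\sum_{\pi\in\Pi_n}\ell(\pi),\qquad \bQ_n(\pi)=\frac{\ell(\pi)}{Z_n}.
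\]
The partition function of a second environment $\omega'$ is written $Z_n'$. We measure the distance from $x>0$ to $1$ by
\[
\rho(x)=\max\{|x-1|,\,|x^{-1}-1|\}=\frac{|x-1|}{\min(1,x)}=e^{|\log x|}-1 .
\]
For an integer $K\ge2$ we make the following assumption.

\begin{assumption}\label{ass}
The weights are independent, and there is a constant $M>0$ such that, for all small $\beta$ and all $v$,
\begin{enumerate}[1.]
\item $\omega_v>0$ almost surely,
\item $\E\,\omega_v=1$,
\item $\|\rho(\omega_v)\|_{K+1}\le M\beta$.
\end{enumerate}
\end{assumption}

In place of the third condition, \cite{Aga25} requires $\|\omega_v-1\|_k=O(\beta)$ and $\E\,\omega_v^{-k}\to1$ for every $k$, as well as a stretched exponential tail bound. Those hypotheses imply ours for every $K$, because H\"older's inequality gives
\[
\|\rho(\omega_v)\|_{K+1}\le\|\omega_v-1\|_{2K+2}\bigl(1+\|\omega_v^{-1}\|_{2K+2}\bigr).
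\]
The next result therefore contains the moment matching theorem of \cite{Aga25}.

\begin{theorem}\label{thm:match}
Let $K\ge2$, and let $\omega,\omega'$ satisfy Assumption \ref{ass}. Suppose that, for all small $\beta$ and uniformly in $v$,
\[
\E[\omega_v^2]=\E[(\omega_v')^2],\qquad \E[\omega_v^k]-\E[(\omega_v')^k]=O(\beta^{K+1})\quad(3\le k\le K).
\]
Let $\beta=n^{-\alpha}$ with $\frac{2}{3K+11}<\alpha<\frac14$. Then for every real sequence $(a_n)$, every constant $\sigma\ne0$ and every probability distribution $F$ on $\bR$,
\[
\frac{\log Z_n-a_n}{\sigma\beta^{4/3}n^{1/3}}\xrightarrow{d}F
\quad\Longleftrightarrow\quad
\frac{\log Z_n'-a_n}{\sigma\beta^{4/3}n^{1/3}}\xrightarrow{d}F .
\]
\end{theorem}

Our proof of Theorem \ref{thm:match} is self-contained. Choosing log--Gamma weights for $\omega'$ and quoting the limit theorem of \cite{KQ18} then gives the second main result of \cite{Aga25}.

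\begin{theorem}\label{thm:TW}
Let $(\xi_v)$ be i.i.d.\ with variance $\sigma^2>0$, and suppose that $\phi(t)=\E e^{t\xi_v}$ is finite near $t=0$. Let $Z_n^\beta$ be the partition function of the weights $e^{\beta\xi_v}$, where $\beta=n^{-\alpha}$. With $\Psi=\Gamma'/\Gamma$, put
\[
\theta=2+\frac{\phi(\beta)^2}{\phi(2\beta)-\phi(\beta)^2},\qquad
a_n=2n\bigl(\log\phi(\beta)+\log(\theta-1)-\Psi(\theta/2)\bigr).
\]
If $2/17<\alpha<1/4$, then
\begin{equation}\label{eq:TW}
\frac{\log Z_n^\beta-a_n}{(4\sigma^4\beta^4n)^{1/3}}\xrightarrow{d}\TW .
\end{equation}
If $\E(\xi_v-\E\xi_v)^3=0$, the same limit holds for $1/10<\alpha<1/4$.
\end{theorem}

The statement in \cite{Aga25} prints the weights as $e^{-\beta\xi_v}$ and the last condition as $\E\xi_v^3=0$. The proof there works with $e^{\beta\xi_v}$ and, for the last claim, with centred $\xi_v$. We have stated the theorem accordingly.

\subsection*{Notation}
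The symbol $\E$ denotes expectation over the environment, and $\|Y\|_k=(\E|Y|^k)^{1/k}$. All bounds on the weights are uniform in the vertex. The value of $C$ may differ between occurrences. It is an absolute constant in Section \ref{s:overlap}, and is independent of $n$ and $\beta$ in Section \ref{s:main}. We write $f\sim g$ when $f/g\to1$.

\section{Overlaps of the polymer}\label{s:overlap}

Throughout this section $n\ge2$, $K\ge2$ and $0<\eps\le1/30$ are fixed. Let $\cE$ be the class of all environments of independent positive weights on $\{0,\dots,n\}^2$ such that
\begin{equation}\label{eq:class}
\E\,\omega_v=1\quad\text{and}\quad \E\,\rho(\omega_v)^{K+1}\le\eps^{K+1}\qquad\text{for all }v.
\end{equation}
This class contains the constant environment $\omega\equiv1$. Each of its members satisfies $\E|\omega_v-1|^k\le\E\rho(\omega_v)^k\le\eps^k$ for $1\le k\le K+1$. Also $\log Z_n$ is integrable, since it differs from $\log|\Pi_n|$ by at most $\sum_v|\log\omega_v|\le\sum_v\rho(\omega_v)$.

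Let $p_v=\bQ_n(v\in\pi)$. Then $\sum_vp_v^k$ is the mean number of vertices common to $k$ independent samples from $\bQ_n$. We study its largest possible expectation,
\[
R_k=\sup_{\omega\in\cE}\ \E\sum_vp_v^k .
\]
Note that $2n+1=R_1\ge R_2\ge R_3\ge\cdots$. Our goal is an upper bound on $R_3$.

We begin with an estimate that does not involve the environment. For three paths $\pi^1,\pi^2,\pi^3\in\Pi_n$, let
\[
L_2=\sum_{i<j}|\pi^i\cap\pi^j|,\qquad L_3=|\pi^1\cap\pi^2\cap\pi^3| .
\]
Their exponential moments are bounded by the classical argument of Khas'minskii \cite{Kha59}.

\begin{lemma}\label{lem:walk}
Let $\mu=1/(32\log(1/\eps))$. Then
\[
A:=\log\Bigl(|\Pi_n|^{-3}\sum_{\pi^1,\pi^2,\pi^3\in\Pi_n}e^{18\eps^2L_2+\mu L_3}\Bigr)\le C\,(n\eps^4+\log n).
\]
\end{lemma}

\begin{proof}
Let $S_t=(S^1_t,S^2_t,S^3_t)$ consist of three independent walks on $\bZ^2$, each stepping up or right with probability $1/2$. Write $\mathbf E_x$ for the expectation when $S_0=x=(x^1,x^2,x^3)$, and set
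\[
U(x)=18\eps^2\sum_{i<j}\one\{x^i=x^j\}+\mu\,\one\{x^1=x^2=x^3\}.
\]
At time $t$, a walk occupies any given vertex with probability at most $2^{-t}\binom{t}{\lfloor t/2\rfloor}\le(t+1)^{-1/2}$. Conditioning on one of the walks, we get
\[
\mathbf E_xU(S_t)\le54\eps^2(t+1)^{-1/2}+\mu(t+1)^{-1}.
\]
Take $m=\lfloor(864\eps^2)^{-2}\rfloor\ge1$. Since $1+\log m\le4\log(1/\eps)$, we have for every $x$
\begin{equation}\label{eq:half}
\sum_{t=0}^{m-1}\mathbf E_x[2U(S_t)]\le216\,\eps^2\sqrt m+2\mu(1+\log m)\le\frac12 .
\end{equation}
As $0\le U\le1$, we have $e^U\le1+2U$. Expanding the product of these bounds gives
\[
\mathbf E_x\exp\Bigl(\sum_{t=0}^{m-1}U(S_t)\Bigr)
\le\sum_{k\ge0}\ \sum_{0\le t_1<\dots<t_k<m}\mathbf E_x\prod_{i=1}^k2U(S_{t_i})
\le\sum_{k\ge0}2^{-k}=2 .
\]
Here we summed over $t_k,t_{k-1},\dots,t_1$ in turn, each time using the Markov property and \eqref{eq:half}. The Markov property at the multiples of $m$ now yields
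\[
\mathbf E_0\exp\Bigl(\sum_{t=0}^{2n}U(S_t)\Bigr)\le2^{\lceil(2n+1)/m\rceil}.
\]

Started from the origin, the walks follow a given triple in $\Pi_n^3$ with probability $4^{-3n}$. On that event $\sum_{t\le2n}U(S_t)=18\eps^2L_2+\mu L_3$, because a vertex $(i,j)$ can only be visited at time $i+j$. Since $|\Pi_n|=\binom{2n}{n}\ge4^n/(2n+1)$, we conclude that
\[
e^A\le(2n+1)^3\,2^{\lceil(2n+1)/m\rceil}.
\]
The lemma follows from $1/m\le C\eps^4$.
\end{proof}

Next we bound the Lindeberg error in terms of the $R_k$. The expansion at a single vertex is the usual one, as in \cite{KQ18,Ran23}. Instead of replacing the weights one after another, we mix the two laws at all vertices at once, a device used for random matrices in \cite{KY17}. The errors at different vertices then refer to the same environment, so they add up to an overlap.

\begin{proposition}\label{prop:lind}
Let $\omega,\omega'\in\cE$ and $\delta_k=\max_v|\E(\omega_v-1)^k-\E(\omega_v'-1)^k|$. Let $1\le J\le K$, and let $g:\bR\to\bR$ be smooth with $|g^{(k)}|\le G$ for $1\le k\le J+1$. Then
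\[
\bigl|\E g(\log Z_n)-\E g(\log Z_n')\bigr|\le G\Bigl(\sum_{k=2}^J2^k\delta_kR_k+2(2\eps)^{J+1}R_{J+1}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\nu_v,\nu_v'$ be the laws of $\omega_v,\omega_v'$. For $s\in[0,1]$, let $\omega^s$ have independent weights with laws $(1-s)\nu_v+s\nu_v'$. The conditions \eqref{eq:class} are preserved by mixing laws, so $\omega^s\in\cE$. The function $\Phi(s)=\E g(\log Z_n(\omega^s))$ is a polynomial in $s$, and the product rule gives
\begin{equation}\label{eq:deriv}
\Phi'(s)=\sum_v\E\int h_v\,d(\nu_v'-\nu_v).
\end{equation}
Here $h_v(x)$ is the value of $g(\log Z_n)$ when the weight at $v$ is $x$ and all other weights are those of $\omega^s$.

Fix $v$ and these other weights. Let $\hat Z$ and $q_v$ be the values of $Z_n$ and $p_v$ at $x=1$. For general $x>0$,
\begin{equation}\label{eq:onesite}
Z_n=\hat Zy,\qquad p_v=q_vx/y,\qquad\text{where } y=1-q_v+q_vx .
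\end{equation}
Note that $y$ lies between $1$ and $x$. By induction on $k$,
\[
h_v^{(k)}(x)=(q_v/y)^k\,g_k\bigl(\log(\hat Zy)\bigr),\qquad g_1=g',\quad g_{k+1}=g_k'-kg_k .
\]
The function $g_k$ is a linear combination of $g',\dots,g^{(k)}$ whose coefficients have absolute sum at most $k!$. Hence $|h_v^{(k)}(x)|\le k!\,G\,q_v^k/\min(1,x)^k$ for $1\le k\le J+1$.

Expand $h_v$ to order $J$ around $1$. For $1\le k\le J$ the coefficient of $(x-1)^k$ is at most $Gq_v^k$ in absolute value, and the Lagrange remainder is at most $Gq_v^{J+1}\rho(x)^{J+1}$. The constant and linear terms integrate to zero against $\nu_v'-\nu_v$. Therefore
\begin{equation}\label{eq:taylor}
\Bigl|\int h_v\,d(\nu_v'-\nu_v)\Bigr|\le G\Bigl(\sum_{k=2}^J\delta_kq_v^k+2\eps^{J+1}q_v^{J+1}\Bigr).
\end{equation}

In the environment $\omega^s$ we have $p_v\ge q_v\min(1,\omega_v^s)$ by \eqref{eq:onesite}. The two factors are independent, and the second has mean at least $1-\eps\ge1/2$. So $\E p_v^k\ge2^{-k}\E q_v^k$, and thus $\sum_v\E q_v^k\le2^kR_k$. Together with \eqref{eq:deriv} and \eqref{eq:taylor}, this bounds $|\Phi'(s)|$ by the right side of the claimed inequality. Integrating over $s\in[0,1]$ finishes the proof.
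\end{proof}

\subsection{The overlap of three paths}
We now combine the two estimates.

\begin{theorem}\label{thm:overlap}
For $n\ge2$, $K\ge2$ and $0<\eps\le1/30$,
\[
R_3\le C\,(n\eps^4+\log n)\log(1/\eps).
\]
\end{theorem}

\begin{proof}
Let $\omega\in\cE$. Proposition \ref{prop:lind} with $\omega'\equiv1$, $J=1$ and $g(x)=x$ shows that
\begin{equation}\label{eq:gap}
\log|\Pi_n|-\E\log Z_n\le8\eps^2R_2 .
\end{equation}
Expanding around $1$ gives $\E\,\omega_v^2\le1+\eps^2$ and $\E\,\omega_v^3\le1+3\eps^2+\eps^3$. A vertex lying on exactly two of three paths contributes $1$ to $L_2$, and a vertex lying on all three contributes $3$. So, by independence,
\begin{equation}\label{eq:annealed}
\E\bigl[\ell(\pi^1)\ell(\pi^2)\ell(\pi^3)\bigr]\le e^{2\eps^2L_2}.
\end{equation}

Take $\mu$ and $A$ from Lemma \ref{lem:walk}, and let $H=16\eps^2L_2+\mu L_3$. Write $\langle\cdot\rangle$ for the average over three independent samples from $\bQ_n$. By Jensen's inequality,
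\begin{align*}
48\eps^2\sum_vp_v^2+\mu\sum_vp_v^3=\langle H\rangle&\le\log\langle e^H\rangle\\
&=\log\Bigl(\sum_{\pi^1,\pi^2,\pi^3}e^H\ell(\pi^1)\ell(\pi^2)\ell(\pi^3)\Bigr)-3\log Z_n .
\end{align*}
Now take expectations. In the first term on the right, move $\E$ inside the logarithm by Jensen's inequality and apply \eqref{eq:annealed}. This bounds that term by $A+3\log|\Pi_n|$. By \eqref{eq:gap} we arrive at
\begin{equation}\label{eq:key}
48\eps^2\,\E\sum_vp_v^2+\mu\,\E\sum_vp_v^3\le A+24\eps^2R_2\qquad\text{for every }\omega\in\cE .
\end{equation}

Keeping only the first term on the left and taking the supremum over $\cE$, we get $48\eps^2R_2\le A+24\eps^2R_2$. Since $R_2$ is finite, $24\eps^2R_2\le A$. Keeping only the second term on the left of \eqref{eq:key} then gives $\mu R_3\le2A$, and Lemma \ref{lem:walk} completes the proof.
\end{proof}

\section{Proofs of the main theorems}\label{s:main}

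Theorem \ref{thm:match} follows from a second use of Proposition \ref{prop:lind}, this time with $J=K$.

\begin{proof}[Proof of Theorem \ref{thm:match}]
Choose one constant $M$ that serves both environments, and put $\eps=M\beta$. For large $n$ we have $\eps\le1/30$ and $\omega,\omega'\in\cE$. Since $\alpha<1/4$, the quantity $n\beta^4$ is a positive power of $n$. Theorem \ref{thm:overlap} therefore gives
\[
R_k\le R_3\le Cn\beta^4\log n\qquad(k\ge3).
\]
By the binomial theorem and the moment hypothesis, $\delta_2=0$ and $\delta_k\le C\beta^{K+1}$ for $3\le k\le K$.

Let $b_n=\sigma\beta^{4/3}n^{1/3}$, so that $|b_n|\to\infty$. Fix $\lambda\in\bR$, and let $g(x)$ be the real or imaginary part of $e^{i\lambda(x-a_n)/b_n}$. The first $K+1$ derivatives of $g$ are bounded by $C/|b_n|$. By Proposition \ref{prop:lind},
\[
\bigl|\E g(\log Z_n)-\E g(\log Z_n')\bigr|\le C\,\frac{\beta^{K+1}\,n\beta^4\log n}{\beta^{4/3}n^{1/3}}=C\,n^{(2-(3K+11)\alpha)/3}\log n .
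\]
This tends to zero because $\alpha>2/(3K+11)$. So the characteristic functions of the two rescaled free energies differ by $o(1)$ at every $\lambda$, and L\'evy's continuity theorem gives the equivalence.
\end{proof}

For Theorem \ref{thm:TW} we need the limit law of the solvable model. This is the only result on polymers that we quote.

\begin{theorem}[{\cite[Theorem 2.1]{KQ18}}]\label{thm:KQ}
Let $\theta=\theta_N\to\infty$ in such a way that $-N\Psi''(\theta/2)\to\infty$. Let $X_v$ be i.i.d.\ $\mathrm{Gamma}(\theta,1)$ variables. Let $Z_N^{\mathrm{LG}}$ be the partition function of the weights $1/X_v$ over up-right paths from $(1,1)$ to $(N,N)$. Then, as $N\to\infty$,
\[
\frac{\log Z_N^{\mathrm{LG}}+2N\Psi(\theta/2)}{(-N\Psi''(\theta/2))^{1/3}}\xrightarrow{d}\TW .
\]
\end{theorem}

The remaining computation, in which $\theta$ is tuned to match the variances, follows \cite{Ran23,Aga25}.

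\begin{proof}[Proof of Theorem \ref{thm:TW}]
Let $\Lambda=\log\phi$ and $\tau=e^{\Lambda(2\beta)-2\Lambda(\beta)}-1$. Then $\tau\sim\sigma^2\beta^2$ and $\theta=2+1/\tau$. With $X_v$ i.i.d.\ $\mathrm{Gamma}(\theta,1)$, we compare the mean-one weights
\[
\omega_v=e^{\beta\xi_v-\Lambda(\beta)}\qquad\text{and}\qquad\omega_v'=(\theta-1)/X_v .
\]

Both satisfy Assumption \ref{ass} with $K=3$, and hence with $K=2$. For the first, $|\Lambda(\beta)|\le C\beta$ gives $\rho(\omega_v)\le\beta Ye^{\beta Y}$ with $Y=|\xi_v|+C$, and $Y$ has an exponential moment. For the second, the $k$th cumulant of $X_v$ is $(k-1)!\,\theta$, so $\|X_v-\theta\|_8\le C\sqrt\theta$. Moreover,
\begin{equation}\label{eq:neg}
\E X_v^{-k}=\frac1{(\theta-1)\cdots(\theta-k)}\qquad(k<\theta).
\end{equation}
H\"older's inequality now gives
\[
\|\rho(\omega_v')\|_4=\Bigl\|\frac{X_v-\theta+1}{\min(X_v,\theta-1)}\Bigr\|_4
\le\|X_v-\theta+1\|_8\Bigl(\|X_v^{-1}\|_8+\frac1{\theta-1}\Bigr)\le\frac C{\sqrt\theta}\le C\beta .
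\]

Next we compare moments. By \eqref{eq:neg},
\[
\E[(\omega_v')^2]=1+\tau=\E[\omega_v^2],\qquad
\E[(\omega_v')^3]=\frac{(1+\tau)^3}{1-\tau^2}=(1+\tau)^3+O(\beta^4).
\]
Let $\kappa=\Lambda'''(0)=\E(\xi_v-\E\xi_v)^3$. Taylor expansion of $\Lambda$ gives
\[
\E[\omega_v^3]=(1+\tau)^3e^{\Lambda(3\beta)-3\Lambda(2\beta)+3\Lambda(\beta)}=(1+\tau)^3+\kappa\beta^3+O(\beta^4).
\]
Thus Theorem \ref{thm:match} always applies with $K=2$, which is the range $2/17<\alpha<1/4$. When $\kappa=0$ it applies with $K=3$, which is the range $1/10<\alpha<1/4$.

It remains to identify the limit for $\omega'$. Put $N=n+1$ and $b_n=(4\sigma^4\beta^4n)^{1/3}$, which grows like a positive power of $n$. As $x\to\infty$ we have $\Psi''(x)\sim-x^{-2}$ and $\Psi(x)\sim\log x$. Hence $(-N\Psi''(\theta/2))^{1/3}\sim b_n$, while $\Psi(\theta/2)$, $\log(\theta-1)$ and $\Lambda(\beta)$ are all $o(b_n)$. Since $Z_n'$ has the law of $(\theta-1)^{2n+1}Z_N^{\mathrm{LG}}$, Theorem \ref{thm:KQ} yields
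\[
\frac{\log Z_n'-2n\bigl(\log(\theta-1)-\Psi(\theta/2)\bigr)}{b_n}\xrightarrow{d}\TW .
\]
In the stated ranges of $\alpha$, Theorem \ref{thm:match} allows us to replace $Z_n'$ by $Z_n$. Finally $\log Z_n^\beta=\log Z_n+(2n+1)\Lambda(\beta)$, which gives \eqref{eq:TW}.
\end{proof}

\end{document}
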